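# Minimization of Sensor Activation in Networked Discrete-Event Systems with Shared Sensors: The Architectures That Always Admit Computable Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a networked discrete-event system, agents switch sensors on and off through channels with bounded delays. Hou, Weng, and Li introduced delay feasibility to make observations independent of these delays, and imposed it on each agent separately. This paper asks what happens when an event observed by several agents has a single sensor, which obeys the last command executed. We show that the owners of the sensor must then agree on every occurrence of its event. Call an architecture *anchored* if every sensor has an owner whose sensor set is contained in that of each other owner. For anchored architectures, any delay bounds, and any state-disambiguation specification met by activating all sensors, we construct a finite-state solution that is minimal among all language-based solutions. For every other architecture and any delay bounds, we construct a finite plant and a specification whose unique minimal solution is uncomputable. In that plant infinitely many readings can be saved, but no computable solution saves one. For two agents with three sensors, we give a plant in which the minimality of a three-state policy is equivalent to the Collatz conjecture.

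**Index Terms**—Discrete-event systems, sensor activation, delay feasibility, shared sensors, computability.

## I. Introduction

Sensors consume energy and bandwidth, so an agent monitoring a discrete-event system (DES) should activate them only when its task requires it. Cassez and Tripakis treated dynamic sensor activation as a game [2]. Minimal sensor activation policies (SAPs) were later computed in the transition-based domain [3] and in the larger language-based domain, where a decision may depend on the whole history [4]. Yin and Lafortune obtained language-based minimal policies for decentralized systems by optimizing one agent at a time [5]. Their setting has no delays, and each agent switches its own sensors.

Hou, Weng, and Li [1] added observation and control delays. Their actuator uses the last command it has received, and a policy is *delay feasible* if it is implementable and its readings do not depend on the delays. In their decentralized extension, all agents send commands to the actuator of the plant, and their sets of observable events may overlap. Feasibility is nevertheless defined agent by agent. This amounts to giving each agent a private copy of every sensor it uses.

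In this paper, we ask whether minimal policies can still be found when those sensors are physically shared. Commands from different agents then race to the same device. We show that the outcome is independent of the race exactly when the owners agree. Minimal language-based policies continue to exist, provided that activating all sensors meets the specification. Whether they can always be computed is decided by the architecture:

1. If every sensor has an owner whose sensor set is contained in that of each other owner, then a finite-state minimal policy can be constructed (Theorem 1).
2. Otherwise, there is a finite instance whose only minimal policy is uncomputable. Every computable solution of that instance reads every occurrence of every observable event (Theorem 2).

Both statements hold for all delay bounds.

The mechanism behind the second statement is the classical link between agreement and common knowledge [6]. Van der Meyden proved that common knowledge can be undecidable in finite environments [7]. The closest model is the consensus game of Berwanger and van den Bogaard [8], in which two players with fixed, synchronous observations must take the same decision. Solvability of those games is undecidable, but every solvable one has a strategy computable in nondeterministic linear space. General distributed games can require uncomputable strategies [9], and decentralized diagnosis with XOR fusion is undecidable [10]. In our problem a constant policy is always a solution, and the agents choose what they observe. The difficulty lies entirely in saving activations. The boundary we find also differs from the information-fork criterion of distributed synthesis [11], since it allows agents with incomparable information to share a sensor.

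Section II recalls the model of [1], and Section III introduces shared sensors. Section IV contains the characterization. Section V applies the construction to the Collatz problem, and Section VI shows how added agents restore computability. Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. System Model

The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with language $L$. We write $\delta(s)$ for $\delta(q_0,s)$. The string $s_{-k}$ is $s$ without its last $k$ events, or $\varepsilon$ if $|s|<k$. Each transition has a minimum occurring time $t(q,\sigma)\in\mathbb N$, extended additively to strings. As in [1], only finitely many events fit in a time unit, so every cycle has positive total time.

An *architecture* is a list $(\Sigma_1,\dots,\Sigma_n)$ of sensor sets, one for each agent. Their union is $\Sigma_o$, and all other events are unobservable. The *owners* of $\sigma\in\Sigma_o$ form the set $I(\sigma)=\{i:\sigma\in\Sigma_i\}$. The natural projection onto $\Sigma_i^*$ is $P_i$. Agent $i$ has an observation delay bound $N_{o,i}\in\mathbb N$ and a control delay bound $N_{c,i}\in\mathbb N$.

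### B. Sensor Activation

An SAP is a vector $\Omega=(\Omega_1,\dots,\Omega_n)$ of maps $\Omega_i:L\to2^{\Sigma_i}$. Inclusion and union of SAPs are taken pointwise. Put
$$\Omega_{i,\sigma}=\{s\in L:\sigma\in\Omega_i(s)\}.$$
An SAP is *finite-state* if all these languages are regular, and *computable* if they are all decidable.

The information mapping of agent $i$ is given by $\theta_i(\varepsilon)=\varepsilon$ and
$$\theta_i(s\sigma)=\begin{cases}\theta_i(s)\sigma&\text{if }\sigma\in\Omega_i(s),\\ \theta_i(s)&\text{otherwise.}\end{cases}$$

The strings of the communication automaton of [1] can be described as follows. A *run* of agent $i$ interleaves a string of $L$ with symbols $h_i$ and $g_i$.

- The $k$th $h_i$ comes after the $k$th plant event and delivers it. The command $\Omega_i(u)$ is then issued, where $u$ consists of the first $k$ plant events.
- The $k$th $g_i$ comes after the $k$th $h_i$ and executes that command.
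- The plant events that occur while an event awaits delivery have total minimum time at most $N_{o,i}$. Those that occur while a command awaits execution have total minimum time at most $N_{c,i}$.

The command $\Omega_i(\varepsilon)$ is executed before the run starts.

For $s\sigma\in L$, the *window* $W_i(s\sigma)$ consists of the prefixes $u$ of $s$ such that, in some run, the command issued for $u$ is the last one executed before this $\sigma$ occurs.

**Definition 1** (Delay Feasibility [1]). The map $\Omega_i$ is *delay feasible* if:

- **C1:** for all $s\sigma\in L$ and $u\in W_i(s\sigma)$, we have $\sigma\in\Omega_i(u)\Leftrightarrow\sigma\in\Omega_i(s)$;
- **C2:** $\theta_i(s)=\theta_i(s')$ implies $\Omega_i(s)=\Omega_i(s')$.

In [1], C2 is phrased with the readings taken along a run. Under C1 those readings are $\theta_i(s)$, so the definitions coincide.

**Lemma 1.** *We have $u\in W_i(s\sigma)$ if and only if $u=s$, or $s\sigma=uev_1v_2$ with $e\in\Sigma$, $v_1v_2\ne\varepsilon$, and*
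$$t(\delta(ue),v_1)\le N_{o,i},\qquad t(\delta(uev_1),v_2)\le N_{c,i}.$$

*Proof:* See Appendix A.

Thus the set of strings $x$ with $u\in W_i(ux\sigma)$ is finite, computable, and determined by $i$, $\sigma$, and $\delta(u)$. We call a plant *slow* if every transition takes longer than all the delay bounds. In a slow plant $W_i(s\sigma)=\{s\}$, so C1 always holds.

## III. Sensor Activation with Shared Sensors

### A. Modeling the Shared Actuator

We now assume that each $\sigma\in\Sigma_o$ has one sensor, whose readings go to all its owners. We apply the actuator rule of [1] to this device: it follows the command most recently executed for any of its owners.

A *joint run* first executes the $n$ initial commands in some order. It continues with a word over $\Sigma\cup\{h_i,g_i:1\le i\le n\}$ whose restriction to each $\Sigma\cup\{h_i,g_i\}$ is a run of agent $i$.

**Example 1.** Let $\Sigma_1=\{\alpha,\sigma\}$ and $\Sigma_2=\{\beta,\sigma\}$, and let a slow plant generate the prefixes of $\alpha\sigma$ and $\beta\sigma$. Agent 1 keeps $\alpha$ on and requests $\sigma$ after seeing $\alpha$. Agent 2 requests nothing. Both policies are delay feasible, but $\sigma$ is read after $\alpha$ only if the command of agent 1 is executed last.

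To secure this reading, agent 2 must request $\sigma$ from the start, because it cannot see $\alpha$. If $\beta$ stays off, it then also requests $\sigma$ after $\beta$. To avoid a race there, agent 1 must request $\sigma$ from the start as well. Such demands can travel back and forth between the agents.

### B. Joint Delay Feasibility

**Definition 2** (Joint Delay Feasibility). An SAP is *jointly delay feasible* if every $\Omega_i$ is delay feasible and, for every $s\sigma\in L$ with $\sigma\in\Sigma_o$, the status of the sensor for $\sigma$ when $\sigma$ occurs after $s$ is the same in all joint runs.

**Proposition 1.** *Suppose that every $\Omega_i$ is delay feasible. Then $\Omega$ is jointly delay feasible if and only if*
$$\sigma\in\Omega_i(s)\Leftrightarrow\sigma\in\Omega_j(s)\quad\text{for all }s\sigma\in L\text{ and }i,j\in I(\sigma).\tag{1}$$

*Proof:* See Appendix B.

An *occurrence* is a string $s\sigma\in L$ with $\sigma\in\Sigma_o$. Under (1), we say that it is *read* if the owners request $\sigma$ after $s$. Agent $i$ then receives exactly the readings described by $\theta_i$.

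We use the decentralized specifications of [1, Sec. VI]. Let
$$\Theta_i(s)=\{\theta_i(s_{-k}):0\le k\le N_{o,i}\}.$$
A vector of states is *confusable* if it equals $(\delta(s),\delta(s_1),\dots,\delta(s_n))$ for strings with $\Theta_i(s)\cap\Theta_i(s_i)\neq\emptyset$ for all $i$. Given $\mathcal T_{spec}\subseteq Q^{n+1}$, an SAP is *valid* if it is jointly delay feasible and no vector of $\mathcal T_{spec}$ is confusable.

The monotonicity and union properties of [1], [3] survive sharing.

**Proposition 2.** *The union of a valid SAP and a jointly delay feasible SAP is valid. Every valid SAP contains a minimal valid SAP.*

*Proof:* See Appendix C.

## IV. Minimal Sensor Activation Policy

### A. Problem Formulation

**Problem 1** (Shared Sensor Activation Optimization). Fix an architecture and delay bounds. An *instance* consists of a plant, its occurring times, and a specification for which the SAP activating all sensors is valid. Find a valid SAP that strictly contains no other valid SAP.

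This is Problem 2 of [1] in the language-based domain and with shared sensors. By Proposition 2, it always has a solution.

**Definition 3** (Anchor). An owner $j$ of $\sigma$ is an *anchor* of $\sigma$ if $\Sigma_j\subseteq\Sigma_i$ for all $i\in I(\sigma)$. An architecture is *anchored* if every sensor has an anchor.

**Example 2.** Pairwise disjoint sensor sets form an anchored architecture, as do nested ones. The architecture $(\{\alpha,\sigma\},\{\beta,\sigma\})$ is not anchored, whereas $(\{\alpha,\sigma\},\{\beta,\sigma\},\{\sigma\})$ is.

### B. Solutions for Anchored Architectures

By (1), no agent can give up a shared reading on its own. We therefore change the person-by-person scheme of [5] into one that treats a single sensor at a time, together with all its owners.

A valid SAP is *$\sigma$-minimal* if no strictly smaller valid SAP differs from it only in the languages $\Omega_{i,\sigma}$, $i\in I(\sigma)$.

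**Proposition 3.** *Let $\sigma$ have an anchor. From a finite-state valid SAP, one can compute a finite-state $\sigma$-minimal valid SAP with the same languages $\Omega_{i,\tau}$ for all $\tau\neq\sigma$.*

*Proof:* See Appendix D.

Any two strings confused by an owner of $\sigma$ are also confused by the anchor. This lets us express all the constraints on one tree, namely the tree of the anchor's observations.

> **Algorithm 1: Calculating $\Omega^*$**
>
> **Input:** an instance over an anchored architecture, with $\Sigma_o=\{\sigma_1,\dots,\sigma_r\}$.
>
> 1. Let $\Omega^0$ activate all sensors after all strings.
> 2. For $k=1,\dots,r$, obtain $\Omega^k$ by applying Proposition 3 to $\Omega^{k-1}$ and $\sigma_k$.
> 3. Return $\Omega^*=\Omega^r$.

**Theorem 1.** *For every anchored architecture, all delay bounds, and every instance, Algorithm 1 returns a finite-state solution of Problem 1.*

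*Proof:* See Appendix E.

**Remark 1.** The output is minimal among all valid SAPs, including those with infinite memory. Each iteration uses a decision procedure for monadic second-order logic, and we make no claim of efficiency.

### C. Architectures That Are Not Anchored

We next show that, without an anchor, the exchange of demands in Example 1 can simulate computations.

A *line* is a set $\{(a+cl,\,b+dl):l\in\mathbb N\}$ with $a,b,c,d\in\mathbb N$. A *linear graph* is a finite union $R$ of lines, one of which is the diagonal. We regard its pairs as undirected edges on $\mathbb N$. A set $A\subseteq\mathbb N$ is *closed* if it contains $0$ and is a union of connected components. The least closed set $A_0$ is the component of $0$.

Suppose that $\sigma$ has no anchor. Renumber the agents so that $\Sigma_1$ is inclusion-minimal among the sensor sets of its owners. Since agent 1 is not an anchor, there are another owner, say agent 2, and an event $\alpha\in\Sigma_1\setminus\Sigma_2$. Note that $\alpha\ne\sigma$.

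Let the word $y$ list each event of $\Sigma_o\setminus\Sigma_1$ once. By minimality, every owner of $\sigma$ either has sensor set $\Sigma_1$ or owns a letter of $y$. Agent 2 is of the second kind.

**The plant.** Given $R$, take a new unobservable event $\lambda_p$ for its $p$th line, and put
$$K=\{\varepsilon\}\cup\bigcup_p\lambda_p\,\alpha^{a_p}y^{b_p}\,(\alpha^{c_p}y^{d_p})^*.$$
The *type* of $v\in K$ is the pair $(m,m')$ counting its copies of $\alpha$ and of $y$. The types are exactly the pairs of $R$.

Let $M$ be the prefix closure of $K\sigma\sigma$. Take another unobservable event $\rho$, and let $N=\max_iN_{o,i}$. The *probe* of $s\in M$ is the string $s\rho^{N+1}$.

Let $G_R$ be a slow plant that generates the prefixes of all probes. By a finite product construction, we let its state record:

- whether the string is a probe, and whether it begins with $\sigma$;
- the number of occurrences of $\sigma$;
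- the parity of the number of occurrences of each other observable event.

**The specification.** For $s,s'\in M$, we require $\theta_i(s)\ne\theta_i(s')$ in the following cases:

- **S1:** some event of $\Sigma_i\setminus\{\sigma\}$ has different parities in $s$ and $s'$;
- **S2:** $i\in I(\sigma)$, and exactly one of $s,s'$ contains $\sigma$;
- **S3:** $i\in I(\sigma)$, $s=\sigma$, and $s'=\sigma\sigma$.

For each case, put into $\mathcal T_{spec}$ the vector with $\delta(s'\rho^{N+1})$ in the position of agent $i$ and $\delta(s\rho^{N+1})$ in all other positions. The cases are determined by these two states, and $\Theta_i(s\rho^{N+1})=\{\theta_i(s)\}$. Hence $\mathcal T_{spec}$ expresses exactly S1–S3.

**The policies.** Call the occurrences $v\sigma\sigma$, $v\in K$, *optional*, and all other occurrences *mandatory*. For a closed set $A$, let $E_A$ consist of the mandatory occurrences and those $v\sigma\sigma$ for which the type $(m,m')$ of $v$ has $m\in A$.

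Let $\theta_i^A(s)$ be the word of those events of $s$ that belong to $\Sigma_i$ and whose occurrences lie in $E_A$. Define
$$\Omega_i^A(s)=\{e\in\Sigma_i:(\exists s')\ \theta_i^A(s')=\theta_i^A(s)\ \wedge\ s'e\in E_A\}.\tag{2}$$

**Proposition 4.** *The construction gives an instance of Problem 1 with the following properties.*

1. *Every valid SAP reads exactly $E_A$ for some closed set $A$.*
2. *For every closed $A$, the SAP $\Omega^A$ is valid and reads exactly $E_A$.*
3. *Every valid SAP contains $\Omega^{A_0}$, which is therefore the unique solution.*

*Proof:* See Appendix F.

**Example 3.** Let $R$ consist of the diagonal and the line $\{(l,2l+1)\}$. Then $A_0=\{2^k-1:k\in\mathbb N\}$. The minimal SAP reads the second $\sigma$ exactly when the number of $\alpha$'s is one less than a power of two. It is not finite-state.

**Lemma 2.** *There is a linear graph with infinitely many components whose only decidable closed set is $\mathbb N$.*

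*Proof:* See Appendix G.

**Theorem 2.** *For every architecture that is not anchored and all delay bounds, there is an instance such that:*

1. *Problem 1 has exactly one solution, and this solution is uncomputable;*
2. *the solution leaves infinitely many occurrences unread;*
3. *every computable valid SAP reads every occurrence of every observable event.*

*Proof:* See Appendix H.

Theorems 1 and 2 together give the characterization.

**Theorem 3.** *Fix an architecture and delay bounds. The following are equivalent:*

1. *the architecture is anchored;*
2. *every instance of Problem 1 has a finite-state solution;*
3. *every instance of Problem 1 has a computable solution.*

**Remark 2.** The transition-based domain of [1] is finite, so minimization within it remains decidable. In the instance of Theorem 2, however, no valid transition-based policy on any finite refinement of the plant saves a reading.

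**Remark 3.** We follow [1] in issuing a command, possibly unchanged, for every plant event. Part 3 of Theorem 2 also holds if agents send commands only when they receive readings, provided that the readings must still be independent of the delays. Indeed, S1 and S2 still force all mandatory readings. Every owner then responds to the first $\sigma$, and any of these responses may be executed last. The owners must therefore agree on the second $\sigma$, which is the only agreement needed to obtain a closed set.

## V. Application

A small plant already shows how hard it can be to recognize a minimal policy. Take $\Sigma_1=\{\alpha,\sigma\}$ and $\Sigma_2=\{\beta,\sigma\}$, and apply the construction of Section IV-C to
$$K=\{\varepsilon\}\cup\lambda_1(\alpha\beta)^*\cup\lambda_2\,\alpha(\alpha\alpha\beta)^*\cup\lambda_3\,\beta(\alpha\alpha\beta\beta\beta)^*.$$
The plant chooses one of three hidden modes and produces parts of two kinds. Each agent counts one kind. The plant then reports twice through the shared sensor.

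Let $\Omega^\circ$ be the following SAP. Each agent requests its private sensor until it sees the first $\sigma$, and requests the shared sensor until it sees the second. This takes three states per agent.

The Collatz conjecture asserts that every positive integer reaches $1$ under the map sending even $z$ to $z/2$ and odd $z$ to $(3z+1)/2$.

**Proposition 5.** *In this instance, $\Omega^\circ$ is valid. It is minimal if and only if the Collatz conjecture is true.*

*Proof:* See Appendix I.

## VI. Extension

Any architecture can be made anchored by adding agents, without adding sensors. For each $\sigma$ that has no anchor, add a *coordinator* with any delay bounds and with sensor set
$$U(\sigma)=\bigcap_{i\in I(\sigma)}\Sigma_i.$$
Extend the vectors of $\mathcal T_{spec}$ by arbitrary states in the new positions.

**Proposition 6.** *The enlarged architecture is anchored, so Algorithm 1 solves the enlarged instance. Deleting the coordinators from its output leaves a finite-state valid SAP for the original instance.*

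*Proof:* See Appendix J.

The coordinators therefore need not be built. They force the reading of each shared event to be decided from readings available to all its owners. The resulting SAP need not be minimal for the original instance, and Theorem 2 shows that this loss cannot be avoided in general.

## VII. Conclusion

We have studied delay feasible sensor activation when several agents command one sensor and the last executed command prevails. Insensitivity to delays forces the owners to agree. Every instance has a computable language-based minimal policy exactly when the architecture is anchored, and in that case a finite-state one can be constructed. Every other architecture has an instance in which infinitely many readings are unnecessary, although no computable valid policy omits any. The complexity of synthesis for anchored architectures is left open.

## Appendix

### A. Proof of Lemma 1

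Delivering every event and executing every command immediately shows that $s\in W_i(s\sigma)$.

Let $u\in W_i(s\sigma)$ with $u\ne s$, and let $e$ be the event following $u$ in $s$. In a witnessing run, the command for $ue$ has not been executed when $\sigma$ occurs. Split the plant events after $e$, up to and including $\sigma$, at the delivery of $e$. Take $v_2=\varepsilon$ if $e$ has not been delivered by then. The two delay bounds give the stated inequalities.

Conversely, suppose that such a factorization is given. Handle the events of $u$ immediately, and then let $ev_1$ occur with no deliveries. If $v_2=\varepsilon$, this is the required run. Otherwise, deliver all pending events and let $v_2$ occur, delivering each of its events immediately and executing no command. No event waits longer than the time of $v_1$, and no command waits longer than the time of $v_2$. The last executed command is the one for $u$. ∎

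### B. Proof of Proposition 1

Fix $s\sigma\in L$ and $i\in I(\sigma)$. Consider a joint run in which all deliveries and executions are immediate and agent $i$ always acts last, including initially. In this run, the sensor is on when $\sigma$ occurs exactly if $\sigma\in\Omega_i(s)$. If the status is the same in all joint runs, (1) follows.

Conversely, in any joint run the sensor follows a command $\Omega_j(u)$ with $j\in I(\sigma)$ and $u\in W_j(s\sigma)$. By C1, it is on exactly if $\sigma\in\Omega_j(s)$. By (1), this does not depend on $j$. ∎

### C. Proof of Proposition 2

Let $\Omega'\subseteq\Omega$, where $\Omega'$ satisfies C2, and write $\theta_i'$ and $\theta_i$ for their information mappings. We first show that $\theta_i(s)$ determines $\theta'_i(s)$.

Scan $\theta_i(s)$ from left to right. Keep a letter exactly when $\Omega'_i$ requests it after the observation kept so far. This rule is well defined by C2. Every occurrence requested by $\Omega'_i$ is requested by $\Omega_i$, so induction on $|s|$ shows that the kept word is $\theta_i'(s)$.

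Now let $\Omega$ be the union of two jointly delay feasible SAPs. Conditions C1 and (1) are preserved by union. If $\theta_i(s)=\theta_i(s')$, then both SAPs also give $s$ and $s'$ equal observations, and hence equal decisions. Thus C2 holds. For the same reason, a vector confusable under $\Omega$ is confusable under both SAPs. This proves the first statement.

Any violation of validity is witnessed by the decisions after finitely many strings. The intersection of a nonempty chain of valid SAPs agrees, on any finite set of strings, with some member of the chain. It is therefore valid, and Zorn's lemma gives the second statement. ∎

### D. Proof of Proposition 3

We use Rabin's basis theorem [12], [13] in the following form.

> Let $B$ be a finite nonempty alphabet, and let $\varphi(F)$ be a monadic second-order (MSO) formula over the tree $B^*$ with successor maps $w\mapsto wb$, $b\in B$. If some $F\subseteq B^*$ satisfies $\varphi$, then a regular $F$ does, and an automaton for one can be computed from $\varphi$.

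Let $j$ be an anchor of $\sigma$. Replace $G$ by its reachable product with complete deterministic automata for the languages $\Omega_{i,\tau}$, $\tau\neq\sigma$, and lift the times and the specification. Validity is unaffected, and we can write
$$\Omega_i(s)\setminus\{\sigma\}=D_i(\delta(s)).$$
A *candidate* is an SAP with these same decisions outside $\sigma$.

**Step 1: Describing candidates by sets $F\subseteq\Sigma_j^*$.** Given $F$, we define by induction on length which occurrences are read. Write $\theta_i^F(s)$ for the word of read events of $s$ that lie in $\Sigma_i$.

- An occurrence $s\tau$ with $\tau\ne\sigma$ is read if $\tau\in D_i(\delta(s))$ for its owners $i$. They agree by (1).
- An occurrence $s\sigma$ is read if $\theta_j^F(s)\in F$.

Since $j$ is an anchor,
$$i\in I(\sigma),\quad\theta_i^F(s)=\theta_i^F(s')\quad\Longrightarrow\quad\theta_j^F(s)=\theta_j^F(s').\tag{3}$$

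For $i\in I(\sigma)$, let $\mathrm{On}_i$ be the union of the windows $W_i(s\sigma)$ over all read occurrences $s\sigma$. Let $\mathrm{Off}_i$ be the same union over the unread ones. Define the candidate $\Omega^F$ by
$$\Omega^F_{j,\sigma}=\{s:\theta_j^F(s)\in F\},\qquad
\Omega^F_{i,\sigma}=\{s:\theta_i^F(s)\in\theta_i^F(\mathrm{On}_i)\}\quad(i\in I(\sigma)\setminus\{j\}).$$

Call $F$ *admissible* if:

- **F1:** $\theta_j^F(\mathrm{On}_j)\subseteq F$ and $\theta_j^F(\mathrm{Off}_j)\cap F=\emptyset$;
- **F2:** $\theta_i^F(\mathrm{On}_i)\cap\theta_i^F(\mathrm{Off}_i)=\emptyset$ for all $i\in I(\sigma)$;
- **F3:** for every $i$, $\theta_i^F(s)=\theta_i^F(s')$ implies $D_i(\delta(s))=D_i(\delta(s'))$;
- **F4:** no vector of $\mathcal T_{spec}$ is confusable under the maps $\theta_i^F$.

*Claim 1. If $F$ is admissible, then $\Omega^F$ is valid.*

By F1 and F2, the language $\Omega^F_{i,\sigma}$ contains $\mathrm{On}_i$ and is disjoint from $\mathrm{Off}_i$. Since $s\in W_i(s\sigma)$, each owner requests exactly the read occurrences of $\sigma$. Hence the information mappings of $\Omega^F$ are the $\theta_i^F$, and C1 and (1) hold for $\sigma$. For other events, these two conditions are inherited from $\Omega$. The definition of $\Omega^F$ and F3 give C2, and F4 gives the specification.

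*Claim 2. Let $\Omega'$ be a valid candidate with information mappings $\theta'_i$, and put $F'=\theta'_j(\Omega'_{j,\sigma})$. Then $F'$ is admissible, $\theta_i^{F'}=\theta_i'$ for all $i$, and $\Omega^{F'}\subseteq\Omega'$.*

By C2, $s\in\Omega'_{j,\sigma}$ if and only if $\theta'_j(s)\in F'$. Induction on length, using (1), shows that $F'$ and $\Omega'$ read the same occurrences. So their information mappings agree.

By C1 and (1), $\Omega'_{i,\sigma}$ contains $\mathrm{On}_i$ and is disjoint from $\mathrm{Off}_i$. By C2, it is a union of fibers of $\theta'_i$. These facts give F1, F2, and the inclusion. Conditions F3 and F4 follow from C2 and the specification.

**Step 2: A criterion for minimality.** Write $F'\prec F$ if $F'\ne F$ and every prefix-minimal word of the symmetric difference $F\triangle F'$ lies in $F$. Call an admissible $F$ *extremal* if no admissible $F'$ satisfies $F'\prec F$.

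Admissible sets exist by Claim 2 applied to $\Omega$. They form a closed subset of $2^{\Sigma_j^*}$ in the product topology, because a violation of F1–F4 depends on finitely many membership values.

Enumerate $\Sigma_j^*$ by nondecreasing length. By compactness, some admissible set has a lexicographically least characteristic sequence. The first word of a symmetric difference is prefix-minimal in it, so this set is extremal.

*Claim 3. If $F$ is extremal, then $\Omega^F$ is $\sigma$-minimal.*

Let $\Omega'\subseteq\Omega^F$ be a valid candidate, and take $F'$ from Claim 2. Suppose that a prefix-minimal word $w$ of $F\triangle F'$ lies in $F'$. Choose a shortest $s$ with $\theta'_j(s)=w$.

The observations of the proper prefixes of $s$ are proper prefixes of $w$, and $F$ and $F'$ agree on those. Hence $\theta_j^F(s)=w$ as well. But $s\in\Omega'_{j,\sigma}\subseteq\Omega^F_{j,\sigma}$, so $w\in F$, a contradiction.

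Thus $F'\prec F$ or $F'=F$. Extremality gives $F'=F$, and Claim 2 gives $\Omega^F\subseteq\Omega'$.

**Step 3: Extremality is MSO-definable.** Consider a graph on $Y\times\Sigma_j^*$, with $Y$ finite. Suppose that the edges from $(\eta,w)$ lead to vertices $(\eta',w)$ or $(\eta',we)$, by rules depending only on $\eta$ and on whether $w\in F$. Reachability from a fixed initial vertex is MSO-definable in $F$: quantify over all families $(Z_\eta)_{\eta\in Y}$ of subsets of the tree that contain the initial vertex and are closed under the rules.

Taking $Y=Q$ and following the plant defines the set of pairs $(\delta(u),\theta_j^F(u))$. Membership of $u$ in $\mathrm{On}_i$ depends only on this pair. Indeed, one follows each of the finitely many strings $x$ with $u\in W_i(ux\sigma)$ given by Lemma 1, and asks whether some resulting tree node lies in $F$. The same applies to $\mathrm{Off}_i$, with a node outside $F$. These tests are MSO-definable, and therefore so is F1.

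For F2 and F3, we use a verifier in the style of [14]. Its vertices are $(q,q_1,\dots,q_n,w)$, starting from $(q_0,\dots,q_0,\varepsilon)$. A main track follows a string $s$, and track $i$ follows a string $s_i$. We maintain
$$w=\theta_j^F(s),\qquad\theta_i^F(s_i)=\theta_i^F(s)\quad\text{for all }i.\tag{4}$$
There are two kinds of moves.

- Track $i$ alone takes an event that is outside $\Sigma_i$ or is unread.
- The main track takes an event $e$. If $e$ is read, every track $i\in I(e)$ simultaneously takes a read occurrence of $e$, and $w$ becomes $we$ when $e\in\Sigma_j$.

For events other than $\sigma$, the state of a track determines whether the event is read. Track $i$ needs to test $\sigma$ only if $i\in I(\sigma)$. In that case (3) and (4) give $\theta_j^F(s_i)=w$, so the test is whether $w\in F$. The verifier therefore has the required form.

Its moves preserve (4). Conversely, every tuple of strings satisfying (4) can be followed. Process $s$ from left to right. Before each read event $e$, advance every track $i\in I(e)$ up to its next read event in $\Sigma_i$. At the end, finish each track alone.

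The pairs compared in F2 and F3 are thus represented by the components $(q,q_i,w)$ of reachable vertices, on taking $s_k=s$ for $k\ne i$. In F2, both strings have tree node $w$ by (3). Hence F2 and F3 are MSO-definable.

For F4, allow each track $i$ to *detach* once. From then on it moves freely and is not synchronized with the main track. Each of these two tracks may take at most $N_{o,i}$ further events. The flags and bounded counters are stored in $Y$. Detachment selects the two prefixes compared in $\Theta_i(s)\cap\Theta_i(s_i)$. The reachable state vectors are therefore exactly the confusable ones, and F4 is MSO-definable.

The prefix order is MSO-definable, so $\prec$ and extremality are too.

**Step 4: Constructing the SAP.** Rabin's theorem yields a regular extremal $F$. The maps $\theta_i^F$ are then computed by finite transducers, and each $\mathrm{On}_i$ is regular by Lemma 1. Images and inverse images under finite transducers preserve regularity effectively. Hence automata for $\Omega^F$ can be constructed. Claims 1 and 3 complete the proof. ∎

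### E. Proof of Theorem 1

By Proposition 3, every $\Omega^k$ is finite-state and valid. Suppose that $\Omega'\subsetneq\Omega^*$ is valid. Let $k$ be the least index such that they differ on $\sigma_k$.

The constant SAP
$$\Gamma_i(s)=\Sigma_i\cap\{\sigma_{k+1},\dots,\sigma_r\}$$
is jointly delay feasible. By Proposition 2, $\Omega'\cup\Gamma$ is valid.

This union agrees with $\Omega^k$ on $\sigma_1,\dots,\sigma_{k-1}$, by the choice of $k$. It also agrees with $\Omega^k$ on the later sensors, which both SAPs always activate. On $\sigma_k$ it is strictly smaller, because $\Omega^*$ and $\Omega^k$ coincide there. This contradicts the $\sigma_k$-minimality of $\Omega^k$. ∎

### F. Proof of Proposition 4

We use the following fact.

> $(*)$ If $i\in I(\sigma)$ and $v,v'\in K$ satisfy $P_i(v)=P_i(v')$, then $v\sigma\sigma\in E_A\Leftrightarrow v'\sigma\sigma\in E_A$ for every closed $A$.

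Indeed, agent $i$ owns $\alpha$ or a letter of $y$. The types of $v$ and $v'$ therefore share a coordinate, so they are edges in the same component.

*Part 1.* Let $\Omega$ be valid. If a mandatory occurrence $se$ were unread, then $s$ and $se$ would violate S1 or S2 for an owner of $e$. Hence all mandatory occurrences are read.

For $v$ of type $(m,m')$, it follows that
$$\theta_1(v\sigma)=\alpha^m\sigma,\qquad\theta_2(v\sigma)=P_2(y)^{m'}\sigma.$$
By C2, the decisions of agents 1 and 2 about the second $\sigma$ are Boolean functions $f_1(m)$ and $f_2(m')$. By (1), $f_1(m)=f_2(m')$ for all $(m,m')\in R$.

The diagonal gives $f_1=f_2$. Thus $A=\{m:f_1(m)=1\}$ is a union of components. By S3, it contains $0$.

*Part 2.* By (2), the owners request every occurrence in $E_A$. Suppose that an owner $i$ requests an optional occurrence $v\sigma\sigma$, with witness $s'$ in (2). Then $s'$ contains $\sigma$ and $s'\sigma\in L$. So $s'=v'\sigma$ for some $v'\in K$ with $P_i(v')=P_i(v)$. By $(*)$, $v\sigma\sigma\in E_A$.

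The owners therefore request exactly $E_A$. This gives (1) and shows that the information mappings are the $\theta_i^A$. Condition C2 follows from (2), and C1 holds because the plant is slow. Conditions S1 and S2 hold because all mandatory occurrences are read, and S3 holds because $0\in A$.

Thus $\Omega^A$ is valid. By Proposition 2, so is the SAP activating all sensors, and we have an instance of Problem 1.

*Part 3.* Let $\Omega$ be valid, with information mappings $\theta_i$. Let $e\in\Omega_i^{A_0}(s)$, with witness $s'$ in (2). By Part 1, $\Omega$ reads all of $E_{A_0}$, so $e\in\Omega_i(s')$.

No observable event follows $\sigma\sigma$. Hence $s'$ contains at most one $\sigma$, and
$$\theta_i(s')=P_i(s')=\theta_i^{A_0}(s').$$
If $s$ contains at most one $\sigma$, or if $i\notin I(\sigma)$, the same equalities hold for $s$. Then $\theta_i(s)=\theta_i(s')$, and C2 gives $e\in\Omega_i(s)$.

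It remains to exclude the case where $i\in I(\sigma)$ and $s=v\sigma\sigma\rho^k$. Here $\theta_i^{A_0}(s)=P_i(s')$ contains at most one $\sigma$. Thus $v\sigma\sigma\notin E_{A_0}$ and $P_i(s')=P_i(v)\sigma$.

Since the observable event $e$ follows $s'$, we must have $s'=v'\sigma$ and $e=\sigma$. Then $v'\sigma\sigma\in E_{A_0}$ and $P_i(v')=P_i(v)$, contradicting $(*)$. ∎

### G. Proof of Lemma 2

We combine the prime-power coding of register machines [15], [16] with a classical diagonal argument for computably enumerable equivalence relations (see [17]). Every vertex must be accounted for, including those that encode unreachable machine configurations. For this reason, we use a machine that halts from all configurations.

**An equivalence relation.** Let $(\varphi_x)$ be a standard numbering of the partial computable functions, and put $\kappa(x)=\varphi_x(x)$. Let $\approx$ be the least equivalence relation with $x\approx\kappa(x)$ whenever $\kappa(x)$ is defined.

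Two numbers are equivalent exactly when their forward orbits under $\kappa$ meet. Each class therefore contains at most one point where $\kappa$ is undefined. There are infinitely many such points, so there are infinitely many classes.

Every nonempty decidable union $B$ of classes equals $\mathbb N$. Otherwise, choose $a\in B$ and $b\notin B$. Let $x$ be an index of the total computable function that maps $B$ to $b$ and its complement to $a$. Then $x\approx\kappa(x)$, but exactly one of these two numbers lies in $B$.

**A machine that always halts.** We use register machines whose instructions increment a register, or test it for zero and decrement it if it is positive. Let $\mathcal M_0$ compute $\kappa$, with input and output in a register $Z$ and its other registers initially zero [15].

Add registers $X$ and $C$ and one auxiliary register. The machine $\mathcal M$ has three consecutive phases.

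1. Add $X$ to $Z$, using two transfer loops and the auxiliary register to restore $X$.
2. Run $\mathcal M_0$. Before each instruction, halt if $C=0$, and decrement $C$ otherwise.
3. If $\mathcal M_0$ stops, empty $X$, transfer $Z$ to $X$, and halt.

Each loop in phases 1 and 3 decreases a register that it does not increase, and phase 2 is bounded by $C$. So $\mathcal M$ halts from every location and all register contents.

Let $\mathrm{val}(c)$ be the final content of $X$ when $\mathcal M$ starts in configuration $c$. Suppose that it starts at its initial location with $X=x$, $C=l$, and all other registers zero. Then the value is $x$ or $\kappa(x)$. It is $\kappa(x)$ whenever $\kappa(x)$ is defined and $l$ is large enough.

**The graph.** Number the locations $0,\dots,k-1$, with $0$ halting and $1$ initial. Assign distinct primes to the registers, with $2$ for $X$ and $3$ for $C$. Let $\Pi$ be their product.

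A pair $(p,z)$ with $z\ge1$ represents location $p$, with the register contents given by the exponents of these primes in $z$. Machine steps preserve the factor of $z$ coprime to $\Pi$. Identify $(p,z)$ with $p+k(z-1)$. This is a bijection onto $\mathbb N$ that sends $(0,1)$ to $0$.

Take the diagonal together with the following edges:

- **E1:** from $(p,z)$ to its successor under $\mathcal M$, for $p\ne0$;
- **E2:** from $(0,z)$ to $(0,\pi z)$, for each register prime $\pi\neq2$;
- **E3:** from $(0,z)$ to $(1,z)$, if no register prime other than $2$ and $3$ divides $z$;
- **E4:** from $(0,z)$ to $(0,1)$, if $z$ is coprime to $\Pi$.

Fix a location and a residue class $z=z_0+\Pi l$, with $1\le z_0\le\Pi$. The applicable rules are then fixed. Each sends $z$ to $z$, $\pi z$, $z/\pi$, or $1$, with division only when $\pi\mid z_0$. Each rule thus gives a line, so the graph is linear.

The $\approx$-class of $\mathrm{val}$ is constant along every edge. For E1 and E2 the value is unchanged. For E3 it is unchanged or passes from $x$ to $\kappa(x)$. For E4 both values are $0$. Since $\mathrm{val}(0,2^x)=x$, the graph has infinitely many components.

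Finally, let $A$ be decidable and closed. For $z$ coprime to $\Pi$, put
$$B_z=\{x:(0,2^xz)\in A\}.$$
This set is decidable, and it contains $0$ by E4.

If $\kappa(x)$ is defined, then $(0,2^xz)$ is connected to $(0,2^{\kappa(x)}z)$. To see this, increase $C$ sufficiently by E2, restart by E3, run the machine by E1, and empty the registers other than $X$ by following E2 backwards. Hence $B_z$ is a union of $\approx$-classes, and so $B_z=\mathbb N$.

Since $\mathcal M$ always halts, E1 and E2 connect every vertex to some $(0,2^xz)$ with $z$ coprime to $\Pi$. Therefore $A=\mathbb N$. ∎

### H. Proof of Theorem 2

Apply Proposition 4 to the graph of Lemma 2. The unique solution is $\Omega^{A_0}$. Since there are infinitely many components, $\mathbb N\setminus A_0$ is infinite, and this SAP leaves infinitely many optional occurrences unread.

Let $\Omega$ be computable and valid. It reads $E_A$ for some closed $A$. If $\lambda$ is the event of the diagonal line, then
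$$m\in A\iff\sigma\in\Omega_1\big(\lambda(\alpha y)^m\sigma\big).$$
Thus $A$ is decidable, and Lemma 2 gives $A=\mathbb N$. So $\Omega$ reads every occurrence. In particular, $\Omega^{A_0}$ is not computable. ∎

### I. Proof of Proposition 5

The three lines are $\{(l,l)\}$, $\{(2l+1,l)\}$, and $\{(2l,3l+1)\}$. Let vertex $m$ represent the positive integer $m+1$. The second line joins $2l+2$ to $l+1$, and the third joins $2l+1$ to $3l+2$. These are exactly the edges of the Collatz map.

Two integers are connected if and only if their forward orbits meet, and the orbit of $1$ is $\{1,2\}$. Hence $A_0=\mathbb N$ if and only if the conjecture holds.

Evaluating (2) for $A=\mathbb N$ gives $\Omega^{\mathbb N}=\Omega^\circ$. By Proposition 4, this SAP is valid, and it is minimal exactly when it equals $\Omega^{A_0}$. That happens exactly when $A_0=\mathbb N$. ∎

### J. Proof of Proposition 6

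In this proof, $I$ and $U$ refer to the original architecture, and $U(\tau)$ is defined by the same formula for every $\tau\in\Sigma_o$.

If a coordinator with sensor set $U(\sigma)$ owns $\tau$, then $I(\sigma)\subseteq I(\tau)$, and so $U(\tau)\subseteq U(\sigma)$. Thus $U(\tau)$ is contained in the sensor set of every old or new owner of $\tau$. It is also the sensor set of an old anchor of $\tau$ or of its new coordinator. The enlarged architecture is therefore anchored.

A confusable vector of the enlarged system restricts to a confusable vector of the original one. Conversely, a confusable vector of the original system extends to the enlarged one by taking $s_i=s$ for the coordinators. The two specifications are thus met by the same decisions of the original agents. In particular, activating all sensors remains valid, and Theorem 1 applies.

Deleting the coordinators preserves C1, C2, (1), and the information mappings of the remaining agents. The remaining SAP is finite-state and valid. ∎
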